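\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hyp}[theorem]{Assumption}
\def\pr{\mathbb P}
\def\esp{\mathbb E}
\def\mcg{\mathcal G}
\def\mcs{\mathcal S}
\def\mcp{\mathcal P}
\def\mca{\mathcal A}
\def\kl{\mathrm{kl}}

\title{Confidence intervals for the initial weight of a two-colored urn
with an unknown choice function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Le Goff and Soulier proved that the exponent $\alpha$ and the initial weight $c$ of
Deneubourg's urn can be estimated at rate $N^{-1/2}$ from $N$ independent paths. We determine
how much of this precision on $c$ is owed to the assumed form of the choice function. We
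require a confidence interval to be valid for every symmetric monotone function of the ratio
of the two weights, and we measure its length under Deneubourg's law. The best possible length
is $N^{-1/\nu+o(1)}$, with an explicit exponent $\nu$. The lower bound holds even for infinite
paths; for a Lebesgue-null set of irrational $c$ it is obtained along a subsequence. A single
interval attains it for all $\alpha$ and $c$ when the paths have length at least $N^2$. The
parametric value $\nu=2$ occurs if and only if $1\le\alpha\le5/3$. For $\alpha<1$ and for
$\alpha>2$, the exponent depends on how well $c$ is approximated by fractions. For instance,
if $\alpha>2$, then $\nu=2+\alpha/2$ for almost every $c$, but $\nu=1+\alpha$ for rational $c$.
\end{abstract}

\section{Introduction}

Reinforced urns are the standard description of a sequence of binary choices in which each
choice makes its own repetition more likely. In the model of Deneubourg et al.\ \cite{Den} for
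ants at a fork, if red has been drawn $R$ times and black $B$ times, the next draw is red with
probability
\begin{equation}\label{eq:den}
\frac{(c+R)^\alpha}{(c+R)^\alpha+(c+B)^\alpha}\;,\qquad \alpha,c>0\;.
\end{equation}
The initial weight $c$ is the attractiveness of an unmarked branch, in units of one pheromone
deposit. One color is eventually selected if $\alpha>1$, and the proportions tend to $1/2$ if
$\alpha<1$.

Le Goff and Soulier \cite{LS} built a statistical theory for such urns. They observe $N$
independent paths of fixed length $n$ and assume that the choice function belongs to a regular
finite-dimensional family. Their estimators converge at rate $N^{-1/2}$. In their experiment
with Argentine ants, the conclusion that they hold with confidence concerns $c$: the deposits
are weak.

The power function in \eqref{eq:den} is not the only candidate. Perna et al.\ \cite{Per} found
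that Argentine ants respond to the ratio of two pheromone concentrations, and derived from this
a different sigmoidal choice function. The parameter $c$ keeps its meaning whenever the
probability of a draw is a monotone function of the ratio $(c+R)/(c+B)$. The aim of this paper
is to find out how far the results of \cite{LS} on $c$ extend to this larger model.

With $n$ fixed they do not extend at all, because $c$ is not identified. We therefore allow
arbitrarily long paths. We consider confidence intervals that are valid for every symmetric
monotone response, and ask how short they can be when \eqref{eq:den} happens to be true. The
answer is $N^{-1/\nu+o(1)}$, where $\nu$ is given in \eqref{eq:nu}. Theorem~\ref{theo:lower} is
the lower bound. It holds for paths of any length, along the whole sequence for rational $c$
and for almost every $c$, and along a subsequence for the remaining $c$.
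Theorem~\ref{theo:upper} gives one interval that attains it when $n\ge N^2$. For almost every
$c$, the formula for $\nu$ changes at $\alpha=1/2$, $3/4$, $1$, $5/3$ and $2$. Outside
$1\le\alpha\le2$, it also involves the irrationality exponent of $c$.

Arithmetic enters for a simple reason. When the response is unknown, the information on $c$
comes from the order of the ratios $(c+R)/(c+B)$ at different states. Two states exchange their
order at a rational value of $c$. To locate $c$ precisely, one must compare it with fractions
of large denominator, and this needs states that the urn rarely visits.

The closest earlier work is that of Sadhukhan, Banerjee, Maulik and Roy \cite{SBMR}, who
replace the family of \cite{LS} by a monotone function and estimate this function at rate
$N^{-1/3}$. Their paths have bounded length and their model has no initial weight. Their theory
also assumes that the observed proportions have a density, which excludes constant
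reinforcement. Our model is a monotone single-index model whose covariates are generated by the
urn itself. With independent data and a continuous covariate, the index can be estimated at the
parametric rate by rank comparisons \cite{Han,She}. With finitely many covariate values, it is
in general only partially identified \cite{Hor,Kom,KKN}; Proposition~\ref{prop:fixed} is an
instance of this known fact. We know of no earlier rate for $c$ under an unknown response.

Several tools are borrowed. Comparing ordered pairs of states is Han's idea \cite{Han}.
Combining many local tests under a shape constraint follows D\"umbgen \cite{Dum}. Requiring
coverage over a class while measuring length at one law is the viewpoint of Cai, Low and Xia
\cite{CLX}. The visit probabilities are computed with Rubin's embedding \cite{Dav}, and the tail
of the losing color for $\alpha>1$ is known from \cite{Oli,GG}.

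Section~\ref{sec:estimation} defines the model and states the results.
Section~\ref{sec:application} describes the phases of the exponent and their meaning for the
ant experiment. Section~\ref{sec:concluding} lists what remains open, and
Section~\ref{sec:proofs} contains the proofs.

\section{Parameter estimation}\label{sec:estimation}

We say that the urn is in state $(j,d)$ if the trailing color has been drawn $j$ times and the
leading color $j+d$ times. This can only happen at time $2j+d$, so a path visits each state at
most once. Let $\mcs=\{(j,d):j\ge0,\ d\ge1\}$. For $\sigma=(j_\sigma,d_\sigma)\in\mcs$, put
\[
y_\sigma(c)=\frac{c+j_\sigma}{d_\sigma}\;.
\]
The ratio of the two weights is $y_\sigma/(1+y_\sigma)$, an increasing function of $y_\sigma$.
Let $\mcg$ be the set of nondecreasing functions from $(0,\infty)$ to $(0,1/2]$.

\begin{hyp}\label{hyp:model}
There exist $c>0$ and $G\in\mcg$ such that, given the past, the trailing color is drawn from a
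state $\sigma\in\mcs$ with probability $G(y_\sigma(c))$. From a state with $d=0$, the two colors
are equally likely.
\end{hyp}

We observe $N$ independent paths of length $n=n_N\le\infty$ and write $\pr_{c,G}$ for their law.
Model \eqref{eq:den} corresponds to
\[
G_\alpha(y)=\frac{y^\alpha}{y^\alpha+(1+y)^\alpha}\;.
\]
For two states with $d_\sigma<d_\tau$, we have
\begin{equation}\label{eq:cross}
y_\sigma(c)-y_\tau(c)=\big(c-\chi(\sigma,\tau)\big)\Big(\frac1{d_\sigma}-\frac1{d_\tau}\Big)\;,
\qquad
\chi(\sigma,\tau)=\frac{d_\sigma j_\tau-d_\tau j_\sigma}{d_\tau-d_\sigma}\;.
\end{equation}
The fraction $\chi(\sigma,\tau)$ is the value of $c$ at which the two states exchange their order.

\subsection{Paths of fixed length}

\begin{proposition}\label{prop:fixed}
Let $n<\infty$ and $c,c'>0$. Suppose that the interval between $c$ and $c'$, with $c$ excluded and
$c'$ included, contains no fraction of denominator at most $n-2$. Then for every $G\in\mcg$ there
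is $G'\in\mcg$ such that $\pr_{c',G'}=\pr_{c,G}$ for all $N$.
\end{proposition}

Every $c'$ close enough to $c$ satisfies this condition. Thus $c$ has no consistent estimator
under Assumption~\ref{hyp:model} when $n$ is fixed.

\subsection{Lower bound}

The irrationality exponent $\mu(c)\in[2,\infty]$ of an irrational number $c$ is the supremum of
the $\mu$ such that $|c-p/q|<q^{-\mu}$ has infinitely many solutions. It equals $2$ for almost
every $c$. Define
\[
t(c)=1-1/\mu(c)\ \text{ if $c$ is irrational},\qquad t(c)=1\ \text{ if $c$ is rational}.
\]
For $\alpha>0$, set
\[
a=\max(\alpha,1/2)\;,\quad b=\frac{(1-a)_+}{a}\;,\quad
\Psi(s)=2+(3+a)bs+\big(1-(2-a)s\big)_+\;.
\]
For $t\in[1/2,1]$, let
\begin{equation}\label{eq:nu}
\nu(\alpha,t)=
\begin{cases}
\min_{t\le s\le1}\Psi(s)&\text{if }\alpha\le1\text{ or }\alpha\ge2\;,\\[1mm]
\max\big\{2,\ (1+\alpha)/(3-\alpha)\big\}&\text{if }1<\alpha<2\;.
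\end{cases}
\end{equation}
This function is continuous and nondecreasing in $t$.

The lower bound only needs coverage over a small part of $\mcg$. Let $\mcg_\alpha$ be the set of
strictly increasing $C^\infty$ functions in $\mcg$ that coincide with $G_\alpha$ outside some
compact subset of $(0,\infty)$.

\begin{theorem}\label{theo:lower}
Let $\alpha,c,\epsilon>0$ and $\gamma\in(0,1/2)$, and let $n_N\le\infty$ be arbitrary. Let $I_N$ be
confidence intervals such that $\pr_{c',G}(c'\in I_N)\ge1-\gamma$ for all $c'>0$ and
$G\in\mcg_\alpha$. Then
\[
\limsup_{N\to\infty}\ \pr_{c,G_\alpha}\Big(|I_N|\ge N^{-1/\nu(\alpha,t(c))-\epsilon}\Big)
\ge1-2\gamma\;.
\]
The same holds with $\liminf$ if $c$ is rational or if $t(c)=1/2$. For every $c$, it holds with
$\liminf$ when $\nu(\alpha,t(c))$ is replaced by $\nu(\alpha,1/2)$.
\end{theorem}

\subsection{An interval that attains the bound}\label{sec:interval}

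Given an interval $I=[u,v]$, the \emph{window} of a state $\sigma$ is
\[
W_\sigma(I)=\{\tau\in\mcs: d_\tau\ge2d_\sigma,\ \chi(\sigma,\tau)\in I\}\;.
\]
By \eqref{eq:cross}, a trailing draw is no more likely in the window than at $\sigma$ if $c\ge v$,
and no less likely if $c\le u$. A \emph{comparison} is a triple $(\mca,I,M)$ of the following
form, in which $Y,D,L,l,M$ are positive integers.
\begin{itemize}
\item The set $\mca$ of \emph{anchors} is either a row $\{(j,1):Y\le j<2Y\}$ with $Y\le N$, or a
column $\{(0,d):D\le d<2D\}$ with $D\le N$.
\item $I=[l/L,(l+1)/L]$ with $L\le N$ and $l\le N^2$, and $M\le N$.
\item The sets $\{\sigma\}$ and $W_\sigma(I)$, $\sigma\in\mca$, are pairwise disjoint.
\end{itemize}
There are at most $2N^5$ comparisons. Sort the observed draws by time, and break ties by the index
of the path. A comparison is \emph{complete} if at least $M$ draws were made from each anchor and
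from each window. In that case, keep the first $M$ draws from each of them. Let $V$ be the total
number of trailing draws kept at the anchors, and $U$ the total number kept in the windows.

Put $\lambda=\log(4N^5/\gamma)$. A complete comparison excludes $[v,\infty)$ if
$\sqrt U-\sqrt V>2\sqrt\lambda$, and excludes $(0,u]$ if $\sqrt V-\sqrt U>2\sqrt\lambda$. Let
$\hat I_N$ be the interval of positive numbers that no comparison excludes. It depends only on the
data and on $\gamma$.

\begin{theorem}\label{theo:upper}\
\begin{enumerate}
\item[(i)] For all $N$, $n$, $c>0$ and $G\in\mcg$, $\pr_{c,G}(c\in\hat I_N)\ge1-\gamma$.
\item[(ii)] If $n_N\ge N^2$, then for all $\alpha,c,\epsilon>0$,
\[
\lim_{N\to\infty}\pr_{c,G_\alpha}\Big(|x-c|\le N^{-1/\nu(\alpha,t(c))+\epsilon}
\text{ for all }x\in\hat I_N\Big)=1\;.
\]
\item[(iii)] If $n_N\to\infty$ and $G\in\mcg$ is strictly increasing, then for all
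$c,\epsilon>0$, $\pr_{c,G}(\hat I_N\subset[c-\epsilon,c+\epsilon])\to1$.
\end{enumerate}
\end{theorem}

\section{Application to the ethological model}\label{sec:application}

\paragraph{The phases of the exponent}
For $\alpha\le1$, the function $\Psi$ has slope $(3-4a)/a$ up to $s=1/(2-a)$ and is nondecreasing
afterwards. For $\alpha\ge2$, $\Psi(s)=3+(\alpha-2)s$. This gives Table~\ref{tab:nu}.

\begin{table}[h]
\centering
\caption{The exponent $\nu$. The optimal length is $N^{-1/\nu+o(1)}$.}\label{tab:nu}
\medskip
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}\hline
& almost every $c$ & rational $c$\\\hline
$0<\alpha\le1/2$ & $4$ & $11/2$\\
$1/2\le\alpha\le3/4$ & $1+\frac{3}{2\alpha}$ & $\frac3\alpha-\alpha$\\
$3/4\le\alpha\le1$ & $2+\frac{(3+\alpha)(1-\alpha)}{\alpha(2-\alpha)}$ & $\frac3\alpha-\alpha$\\
$1\le\alpha\le5/3$ & $2$ & $2$\\
$5/3\le\alpha\le2$ & $\frac{1+\alpha}{3-\alpha}$ & $\frac{1+\alpha}{3-\alpha}$\\
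$\alpha\ge2$ & $2+\alpha/2$ & $1+\alpha$\\\hline
\end{tabular}
\end{table}

Informally, the phases arise as follows. When $\alpha>2$, a branch is selected quickly and few
paths reach the states that separate $c$ from nearby fractions. When $1<\alpha<2$, some path stays
undecided for a time of order $N^{1/(\alpha-1)}$. It then passes slowly through all the ratios and
acts as a continuous covariate. When $\alpha<1$, large leads occur only at nearly balanced ratios,
where the response changes little. Rational values of $c$ are the hardest, because no other
fraction of small denominator is close to them.

\paragraph{Published values}
The estimate $\alpha=1.07$ of \cite{LS} lies in the range where ignorance of the response costs no
power of $N$. At the values $(\alpha,c)=(2,20)$ of \cite{Den}, the optimal length is
$N^{-1/3+o(1)}$. At the values $(2.6,60)$ of \cite{Gar}, it is $N^{-5/18+o(1)}$, whereas it is
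$N^{-10/33+o(1)}$ for almost every $c$ with the same $\alpha$. These are asymptotic statements
about long paths, not error bars for the experiment of \cite{LS}.

\paragraph{Intervals of parametric length}
Outside $[1,5/3]$, such intervals fail under departures from \eqref{eq:den} that no test can detect.

\begin{corollary}\label{cor:param}
Let $\alpha\notin[1,5/3]$, $c>0$, and let $n_N\le\infty$ be arbitrary. There are $c_N\to c$ and
$G_N\in\mcg_\alpha$ such that the total variation distance between $\pr_{c_N,G_N}$ and
$\pr_{c,G_\alpha}$ tends to zero, and such that $\pr_{c_N,G_N}(c_N\in I_N)\to0$ for every sequence
of intervals whose endpoints are $c+O_P(N^{-1/2})$ under $\pr_{c,G_\alpha}$.
\end{corollary}

\section{Concluding remarks}\label{sec:concluding}

Theorems~\ref{theo:lower} and~\ref{theo:upper} identify the power of $N$, but not the factor
$N^{o(1)}$. The upper bound loses logarithms, and the lower bound involves the divisor function.
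The length $N^2$ is sufficient for all parameters, and we have not determined the optimal rate for
shorter paths of growing length. Finally, the rate is computed under the laws \eqref{eq:den}. For
other strictly increasing responses, we have only shown that $\hat I_N$ is valid and shrinks to $c$.

\section{Proofs}\label{sec:proofs}

The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They may
depend on $\alpha$, $c$ and fixed auxiliary parameters, but not on $N$, on the state, or on the
small quantities $\delta$ and $h$. We write $y_\sigma=y_\sigma(c)$.

\subsection{Distribution of the visited states}

Let $\pi(j,d)$ be the probability that an infinite path of \eqref{eq:den} visits $(j,d)\in\mcs$.
Let $j_\infty$ be the limit of the first coordinate of the state along the path.

\begin{lemma}\label{lem:visits}\
\begin{enumerate}
\item[(i)] $\pi(j,d)\le C(1+j)^{-a}$.
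\item[(ii)] There is $\kappa>0$ such that $\pi(j,d)\ge\kappa(1+j)^{-a}/\sqrt{\log(2+j)}$ whenever
$d\le\kappa(1+j)^a$.
\item[(iii)] Let $\alpha<1$, $a'\in(a,1)$ and $r>0$. For $Q\ge1$, the sum of $\pi(j,d)$ over the
states with $d\ge\max\{Q,(1+j)^{a'}\}$ is at most $CQ^{-r}$.
\item[(iv)] If $\alpha>1$, then $\pi(0,d)\ge\kappa$ for all $d$, and
$\pr(j_\infty>m)\le Cm^{1-\alpha}$ for $m\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w_l=(c+l)^\alpha$. Take independent standard exponential variables $\xi_l,\xi'_l$, and put
$S_i=\sum_{l<i}\xi_l/w_l$ and $S'_i=\sum_{l<i}\xi'_l/w_l$. These are the jump times of two
independent birth processes $R(x)$ and $B(x)$. The jump chain of the pair, up to the first
explosion, is the urn \cite{Dav}.

Let $i=j+d$. The expected time spent by the pair at $(i,j)$ is the probability of a visit divided
by $w_i+w_j$. It also equals $\int_0^\infty\pr(R(x)=i)\pr(B(x)=j)\,dx$. The density of $S_{i+1}$ is
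$w_i\pr(R(x)=i)$, so this integral is $(w_iw_j)^{-1}$ times the density of $S_{i+1}-S'_{j+1}$ at
zero. Counting both possible leaders, we obtain
\begin{equation}\label{eq:pi}
\pi(j,d)=2\Big(\frac1{w_j}+\frac1{w_i}\Big)\,\esp[\varphi_j(\zeta)]\;,\qquad
\zeta=S_{i+1}-S_{j+1}\;,
\end{equation}
where $\varphi_j$ is the density of $X=S_{j+1}-S'_{j+1}$. This density is a convolution of Laplace
densities, hence symmetric and unimodal. Put $H_j=(1+j)^{a-\alpha}$. By Fourier inversion,
\[
\varphi_j(0)=\frac1{2\pi}\int\prod_{l\le j}\Big(1+\frac{x^2}{w_l^2}\Big)^{-1}dx
\le C\min\Big(1,\frac{w_j}{\sqrt{1+j}}\Big)\le\frac C{H_j}\;.
\]
Here we either kept only the factor $l=0$, or replaced every $w_l$ by $w_j$. With \eqref{eq:pi},
this proves (i).

We also have
\begin{equation}\label{eq:var}
\sum_{l\le j}w_l^{-2}\le CH_j^2\log(2+j)\;.
\end{equation}
Thus $\pr(|X|\le CH_j\sqrt{\log(2+j)})\ge3/4$, while $\pr(|X|\le\kappa'H_j)\le1/4$ for some
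$\kappa'>0$. By unimodality, $\varphi_j\ge\kappa/(H_j\sqrt{\log(2+j)})$ on $[0,\kappa'H_j]$. If
$d\le\kappa(1+j)^a$ with $\kappa$ small, then $\esp[\zeta]\le d/w_j\le\kappa'H_j/2$, so
$\pr(\zeta\le\kappa'H_j)\ge1/2$. This proves (ii).

A visit to $(i,j)$ requires $S_i-S'_{j+1}<0$. This variable has mean at least $(d-1)/w_i$. By the
Marcinkiewicz--Zygmund inequality and \eqref{eq:var}, its centered $L^k$ norm is at most
$C_kH_i\sqrt{\log(2+i)}$ for every $k\ge2$. If $d\ge(1+j)^{a'}$, then $1+i\le2d^{1/a'}$. For
$d\ge2$, Markov's inequality therefore gives
\[
\pi(j,d)\le C_k\Big(d^{a/a'-1}\sqrt{\log(2d)}\Big)^k\;.
\]
For each $d$ there are at most $d^{1/a'}$ such values of $j$. Taking $k$ large proves (iii).

If $\alpha>1$, then $\pi(0,d)=\prod_{l=1}^{d-1}(1-G_\alpha(c/l))$ is bounded below. If
$j_\infty>m$, a trailing draw was made from a state $(j,d)$ with $j=\lfloor m\rfloor$. By (i), this
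has probability at most $Cm^{-\alpha}\sum_d\min\{1,((c+m)/d)^\alpha\}\le Cm^{1-\alpha}$.
\end{proof}

\subsection{Fractions in a short interval}

Fractions $p/q$ are counted as pairs $(p,q)$ with $q\ge1$, not necessarily coprime. Fix
$\kappa_0>0$. We call $J=(c,c+\delta]$ or $J=[c-\delta,c)$ a \emph{$t$-gap} if it contains no
fraction with $q<\kappa_0\delta^{-t}$.

\begin{lemma}\label{lem:fractions}\
\begin{enumerate}
\item[(i)] Suppose that $t=1/2$, or that $c$ is rational and $t=1$. For a suitable $\kappa_0$ and
every small $\delta$, one of the two intervals is a $t$-gap. If $c$ is irrational and
$1/2<t<t(c)$, this holds along a sequence $\delta\to0$.
\item[(ii)] A $t$-gap with $t\ge1/2$ and $\delta\le1$ contains at most $C\delta Q^2$ fractions with
$q\le Q$.
\item[(iii)] Let $s>t(c)$ and $Q=h^{-s}$. For small $h$, every interval $I\subset[c-3h,c+3h]$ of
length $h$ contains at least $\kappa hQ^2$ fractions with $Q\le q\le2Q$.
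\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fractions of different values with denominators $q$ and $q_0$ differ by at least $1/(qq_0)$.
Hence the two intervals cannot both contain a fraction with denominator less than
$(2\delta)^{-1/2}$. If $c=p_0/q_0$, every fraction in either interval has $q\ge1/(q_0\delta)$. In
the last case, write $t=1-1/\mu'$ with $\mu'<\mu(c)$. There are infinitely many $p_0/q_0$ within
distance $\delta=q_0^{-\mu'}$ of $c$. Every fraction in the interval on the opposite side of $c$
has $q\ge1/(2q_0\delta)=\delta^{-t}/2$.

(ii) The number of reduced fractions with $q\le Q$ is at most $1+\delta Q^2$, and it is zero unless
$\delta Q^2\ge\kappa_0^2$. It is therefore at most $C\delta Q^2$. Apply this with $Q/g$ in place of
$Q$, and sum over the common factor $g$.

(iii) We first find a reduced fraction $p_0/q_0$ such that
\[
q_0\le Q/50\;,\qquad |c-p_0/q_0|\le q_0^{-2}\;,\qquad q_0Qh\ge12\;.
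\]
If $s>1$, take $q_0=1$. Otherwise $c$ is irrational, and we can choose $\mu'>\mu(c)$ with
$1-1/\mu'<s$. Dirichlet's theorem gives $q_0\le Q/50$ with $|q_0c-p_0|\le50/Q$. Since
$|q_0c-p_0|\ge\kappa q_0^{1-\mu'}$, we get $q_0Qh\ge\kappa hQ^{\mu'/(\mu'-1)}\to\infty$.

Now $p/q\in I$ if and only if $p-qc\in q(I-c)$. For $Q\le q\le13Q/12$, the intervals $q(I-c)$
contain a common interval $I'$ of length $Qh/2$. Consider a block of integers $q=q_*+r$,
$0\le r<q_0$, in this range. The number $p-qc$ is within $1/q_0$ of $-q_*c+(pq_0-rp_0)/q_0$, and
$pq_0-rp_0$ takes each integer value exactly once. So the block provides at least
$q_0Qh/2-3\ge q_0Qh/4$ pairs with $p-qc\in I'$. There are at least $\kappa Q/q_0$ disjoint blocks.
\end{proof}

\subsection{A general result on rearranged responses}

Let $c'\ne c$ be positive, $\delta=|c'-c|$ and $y'_\sigma=y_\sigma(c')$. Let $J$ be the interval
between $c$ and $c'$, with $c$ excluded and $c'$ included. We call $(\sigma,\tau)$ an
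\emph{inversion} if $d_\sigma<d_\tau$ and $\chi(\sigma,\tau)\in J$. The next lemma undoes the change
from $c$ to $c'$ on a chosen set of states, as far as monotonicity allows.

\begin{lemma}\label{lem:rearrange}
Let $\mcp\subset\mcs$ be finite. There is a nondecreasing map $T$ of $(0,\infty)$ into itself, left
or right continuous and equal to the identity outside a compact set, such that each $\tau\in\mcs$
satisfies one of the following.
\begin{enumerate}
\item[(a)] $\tau\in\mcp$ and $T(y'_\tau)=y_\tau$.
\item[(b)] $\tau\notin\mcp$ and $|T(y'_\tau)-y_\tau|\le\delta/d_\tau$.
\item[(c)] $T(y'_\tau)=y_\sigma$ for some $\sigma\in\mcp$ such that $(\sigma,\tau)$ is an inversion.
\end{enumerate}
\end{lemma}

\begin{proof}
If $c'>c$, set $T(y)=\min\big(\{y\}\cup\{y_\sigma:\sigma\in\mcp,\ y'_\sigma\ge y\}\big)$. This map
has the stated regularity. Suppose that $T(y'_\tau)<y_\tau$. Then $T(y'_\tau)=y_\sigma$ for some
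$\sigma\in\mcp$ with $y_\sigma<y_\tau$ and $y'_\sigma\ge y'_\tau$. The affine function
$x\mapsto y_\sigma(x)-y_\tau(x)$ is thus increasing and vanishes in $J$, which gives (c). Otherwise
$y_\tau\le T(y'_\tau)\le y'_\tau$, and $T(y'_\tau)\le y_\tau$ if $\tau\in\mcp$. This gives (a) or
(b). If $c'<c$, replace the minimum by a maximum and reverse the inequalities.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Let $\mcp$ be the set of states with $2j+d<n$. If two of them have $d_\sigma<d_\tau$, then
$d_\tau-d_\sigma\le n-2$, so they do not form an inversion. Hence (a) holds on $\mcp$, and we can
take $G'=G\circ T$.
\end{proof}

From now on $\delta\le c/2$. Write $\kl$ for the Kullback--Leibler divergence between Bernoulli laws.
Up to constants, $G_\alpha(y)$ is of order $(y/(1+y))^\alpha$, and
\begin{equation}\label{eq:deriv}
G_\alpha'(y)=\frac{\alpha G_\alpha(y)(1-G_\alpha(y))}{y(1+y)}\;.
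\end{equation}
Since $\kl(x,x')\le(x-x')^2/(x'(1-x'))$, we have for $1/2\le z/y\le2$
\begin{equation}\label{eq:kl}
\kl(G_\alpha(y),G_\alpha(z))\le C\iota(y)(y-z)^2\;,\qquad
\iota(y)=\frac{y^{\alpha-2}}{(1+y)^{\alpha+2}}\;.
\end{equation}
Note that $\iota(y)\le\min(y^{\alpha-2},y^{-2},y^{-4})$. For a state $\tau$ and an inversion
$(\sigma,\tau)$, define the costs
\[
A(\tau)=\pi(\tau)\iota(y_\tau)\frac{\delta^2}{d_\tau^2}\;,\qquad
B(\sigma,\tau)=\pi(\tau)\iota(y_\tau)\frac{\delta^2}{d_\sigma^2}\;.
\]
By \eqref{eq:cross}, an inversion satisfies $|y_\sigma-y_\tau|\le\delta/d_\sigma\le y_\sigma/2$. In
particular, both costs are at most $C\pi(\tau)$. Lemma~\ref{lem:visits}(i) gives, for $Y\ge1$,
\begin{equation}\label{eq:A1}
\sum_{y_\tau>Y}A(\tau)\le C\delta^2\sum_dd^2\sum_{c+j>Yd}(c+j)^{-a-4}\le C\delta^2Y^{-3-a}\;.
\end{equation}
If $\alpha>1$, it also gives, for $D\ge1$,
\begin{equation}\label{eq:A2}
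\sum_{y_\tau\le1/D}A(\tau)\le C\delta^2\sum_j(c+j)^{-2}\sum_{d\ge(c+j)D}d^{-\alpha}
\le C\delta^2D^{1-\alpha}\;.
\end{equation}
If $\alpha<1$, Lemma~\ref{lem:visits}(iii) shows that $\sum_{y_\tau\le Y}\pi(\tau)<\infty$ for every
$Y$. Thus $A$ is summable over $\mcs$ whenever $\alpha\ne1$.

\begin{lemma}\label{lem:kl}
Let $\mcs_0=\mcs$ if $\alpha<1$ or $\alpha>2$. If $1<\alpha\le2$, let
$\mcs_0=\{(j,d)\in\mcs:j\le m\}$ for some finite $m$. Put
\[
K(G)=\sum_{\tau\in\mcs_0}\pi(\tau)\,\kl\big(G_\alpha(y_\tau),G(y'_\tau)\big)\;.
\]
For every $\mcp\subset\mcs$,
\[
\inf_{G\in\mcg_\alpha}K(G)\le C\sum_{\tau\in\mcs_0\setminus\mcp}A(\tau)
+C\sum_{\tau\in\mcs_0}\max_\sigma B(\sigma,\tau)\;.
\]
The maximum is over the $\sigma\in\mcp$ such that $(\sigma,\tau)$ is an inversion, and is zero if
there is none. The constant does not depend on $m$ or $\mcp$.
\end{lemma}

\begin{proof}
Since $A$ is summable, it suffices to treat finite $\mcp$. By Lemma~\ref{lem:rearrange} and
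\eqref{eq:kl}, $K(G_\alpha\circ T)$ satisfies the bound. It remains to smooth $T$.

Let $\rho_k$ be a smooth probability density supported by $[0,1/k]$ if $T$ is left continuous, and by
$[-1/k,0]$ otherwise. Set $T_k=\mathrm{id}+(1-1/k)(T-\mathrm{id})*\rho_k$. For large $k$, the map
$T_k$ is smooth, has derivative at least $1/k$, and is the identity outside a fixed compact
subinterval of $(0,\infty)$. Hence $G_\alpha\circ T_k\in\mcg_\alpha$. Moreover $T_k\to T$ pointwise.

The sum of $\pi(\tau)$ over the $\tau\in\mcs_0$ with $y'_\tau$ in this compact interval is finite.
For $\alpha<1$ this was noted above. For $1<\alpha\le2$ the sum has finitely many terms. For
$\alpha>2$ it is at most $C\sum_j(1+j)^{1-\alpha}$. By dominated convergence,
$K(G_\alpha\circ T_k)\to K(G_\alpha\circ T)$.
\end{proof}

\subsection{Proofs of Theorem~\ref{theo:lower} and Corollary~\ref{cor:param}}

\begin{proposition}\label{prop:two}
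Fix $t\in[1/2,1]$, $\kappa_0>0$ and $\eta\in(0,1)$, and write $\nu=\nu(\alpha,t)$. Let $\delta\to0$
along a sequence for which $J$ is a $t$-gap, and let $N\le\delta^{-\nu+\eta}$. There are
$G'\in\mcg_\alpha$, depending on $\delta$, such that the total variation distance between
$\pr_{c,G_\alpha}$ and $\pr_{c',G'}$ tends to zero, even when $n=\infty$.
\end{proposition}

\begin{proof}
By the chain rule, the Kullback--Leibler divergence between the laws of one infinite path is the sum
defining $K(G')$, taken over all of $\mcs$. By Pinsker's inequality, it suffices to make it
$O(\delta^{\nu-\eta/2})$. In one case we shall stop the paths first.

We describe an inversion as follows. Write $\sigma=(j,d)$ and $\tau=(j',d+q)$, and put
$p=dj'-(d+q)j$. Then $p/q\in J$, so $1\le p\le Cq$ and $q\ge\kappa_0\delta^{-t}$. The inversion is
determined by $(p,q,j,d)$, and
\begin{equation}\label{eq:divides}
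d\ \text{ divides }\ p+qj\;.
\end{equation}
Since $y_\tau$ and $y_\sigma$ are comparable, $c+j'\ge\kappa qy_\sigma$. Lemma~\ref{lem:visits}(i)
then gives
\begin{equation}\label{eq:B}
B(\sigma,\tau)\le C\delta^2(qy_\sigma)^{-a}\,\iota(y_\sigma)\,d^{-2}\;.
\end{equation}
If $\alpha>1$, the right side is at most $C\delta^2q^{-\alpha}(c+j)^{-2}$. For any $\eta'\in(0,1)$,
the integer $p+qj$ has at most $C(q(1+j))^{\eta'}$ divisors \cite[Theorem 315]{HW}. Summing over $d$
and then over $j$, we obtain for $\alpha>1$
\begin{equation}\label{eq:perfraction}
\sum_{\text{inversions with given }(p,q)}B(\sigma,\tau)\le C\delta^2q^{-\alpha+\eta'}\;.
\end{equation}
Below, $\eta'$ is chosen small enough, and sums over fractions are bounded by applying
Lemma~\ref{lem:fractions}(ii) to dyadic blocks of denominators.

\medskip\noindent\emph{Case $1\le\alpha\le5/3$.} Here $\nu=2$, and we take $G'=G_\alpha$. If
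$\alpha>1$, the divergence is at most $C\sum_\tau A(\tau)\le C\delta^2$ by
\eqref{eq:kl}--\eqref{eq:A2}. If $\alpha=1$, the draws are i.i.d.\ given a success probability with
law Beta$(c,c)$. The divergence is at most that between Beta$(c,c)$ and Beta$(c',c')$, which is
$O(\delta^2)$.

\medskip\noindent\emph{Case $\alpha>2$.} Take $\mcp=\mcs$ in Lemma~\ref{lem:kl}. By
\eqref{eq:perfraction},
\[
\inf_{G\in\mcg_\alpha}K(G)\le C\delta^2\sum_{p/q\in J}q^{-\alpha+\eta'}
\le C\delta^3(\delta^{-t})^{2-\alpha+\eta'}=C\delta^{\nu-t\eta'}\;.
\]

\medskip\noindent\emph{Case $5/3<\alpha\le2$.} Here $\nu=(1+\alpha)/(3-\alpha)$. Set
\[
m=\delta^{-\nu/(\alpha-1)}\;,\qquad D=\delta^{-(\nu-2)/(\alpha-1)}\;,\qquad
\mcp=\{\sigma:y_\sigma>1/D\}\;,
\]
so that $mD=\delta^{-4/(3-\alpha)}$. By \eqref{eq:A2}, the first sum in Lemma~\ref{lem:kl} is at most
$C\delta^2D^{1-\alpha}=C\delta^\nu$. An inversion with $\sigma\in\mcp$ and $\tau\in\mcs_0$ has
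$q<d_\tau\le CmD$. The second sum is therefore at most
\[
C\delta^3(mD)^{2-\alpha+\eta'}=C\delta^{\nu-4\eta'/(3-\alpha)}\;.
\]
Now $K(G')$ is the divergence between the laws of a path stopped as soon as $j>m$. So the distance
between the laws of the $N$ stopped paths tends to zero for a suitable $G'$. The distance between the
laws of the full paths exceeds it by at most the $\pr_{c,G_\alpha}$-probability that some path is
stopped. By Lemma~\ref{lem:visits}(iv), this probability is at most
$CNm^{1-\alpha}\le C\delta^\eta$.

\medskip\noindent\emph{Case $\alpha<1$.} Take $a'\in(a,1)$, and put $b'=(1-a')/a'$ and
$\beta=(3+a)(b-b')>0$. We choose $a'$ so close to $a$ that $\beta<\eta/2$. Call a state $(j,d)$
\emph{typical} if $d<(1+j)^{a'}$. If $\tau$ is typical, then $y_\tau\ge\kappa d_\tau^{b'}$. Hence an
inversion with $\tau$ typical satisfies
\begin{equation}\label{eq:typical}
y_\sigma\ge\kappa q^{b'}\;.
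\end{equation}
Set
\[
s_*=\max\{t,1/(2-a)\}\;,\qquad Y=\kappa'\delta^{-s_*b'}\;,\qquad\mcp=\{\sigma:y_\sigma\le Y\}\;,
\]
where $\kappa'$ is so small that \eqref{eq:typical} and $\sigma\in\mcp$ imply
$q<\kappa_0\delta^{-s_*}$. By \eqref{eq:A1}, the first sum in Lemma~\ref{lem:kl} is at most
$C\delta^{2+(3+a)b's_*}$. This is at most $C\delta^{\nu-\beta}$, because
$2+(3+a)bs_*=\Psi(s_*)\ge\nu$.

In the second sum, every $\tau$ that contributes has $d_\tau>\kappa_0\delta^{-1/2}$. Since
$B(\sigma,\tau)\le C\pi(\tau)$, Lemma~\ref{lem:visits}(iii) shows that the atypical states contribute
$O(\delta^\nu)$. The typical ones only involve denominators
\[
\kappa_0\delta^{-t}\le q<\kappa_0\delta^{-s_*}\;.
\]
If $s_*=t$, we are done. Otherwise, fix $(p,q,d)$ and let $g=\gcd(d,q)$. By \eqref{eq:divides}, the
possible values of $j$ lie in a progression of step $d/g$, so those of $y_\sigma$ lie in a
progression of step $1/g$. By \eqref{eq:B}, \eqref{eq:typical} and $\iota(y)\le y^{-4}$, the sum of
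$B$ over these values is at most
\[
C\delta^2q^{-a-(3+a)b'}\,g\,d^{-2}\;.
\]
Next, $\sum_d\gcd(d,q)d^{-2}\le C\sum_{g\mid q}1/g\le C\log(2q)$. Consider a dyadic block of
denominators of order $\delta^{-s}$, with $t\le s\le s_*=1/(2-a)$. It contains at most
$C\delta^{1-2s}$ fractions, and so contributes at most
\[
C\delta^{3-(2-a)s+(3+a)b's}\log(1/\delta)\le C\delta^{\Psi(s)-\beta}\log(1/\delta)
\le C\delta^{\nu-\beta}\log(1/\delta)\;.
\]
There are $O(\log(1/\delta))$ blocks, so the total is $O(\delta^{\nu-\eta/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:lower}]
In the situation of Proposition~\ref{prop:two}, under $\pr_{c,G_\alpha}$, the interval $I_N$ contains
$c$ with probability at least $1-\gamma$, and $c'$ with probability at least $1-\gamma-o(1)$. Thus
\[
\pr_{c,G_\alpha}(|I_N|\ge\delta)\ge1-2\gamma-o(1)\;.
\]
If $t=1/2$, or if $c$ is rational and $t=1$, Lemma~\ref{lem:fractions}(i) allows us to take
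$\delta=N^{-1/(\nu(\alpha,t)-\eta)}$ for every large $N$. For small $\eta$, this gives the statements
with $\liminf$. If $c$ is irrational and $t(c)>1/2$, choose $t<t(c)$ close to $t(c)$. Take $\delta$
along the sequence of Lemma~\ref{lem:fractions}(i), and
$N=\lfloor\delta^{-\nu(\alpha,t)+\eta}\rfloor$. The continuity of $\nu$ in $t$ gives the statement
with $\limsup$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:param}]
Here $\nu=\nu(\alpha,1/2)>2$. Apply Proposition~\ref{prop:two} with $t=1/2$, $\eta<\min(1,\nu-2)$
and $\delta=N^{-1/(\nu-\eta)}$, and let $(c_N,G_N)=(c',G')$. Since $\sqrt N\delta\to\infty$, we have
$\pr_{c,G_\alpha}(c_N\in I_N)\to0$. The same then holds under $\pr_{c_N,G_N}$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:upper}}

\paragraph{A deviation inequality}
Fix a comparison, and let $S$ stand for $U$ or $V$. Let $\Gamma_S$ be the sum, over the draws kept for
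$S$, of the conditional probability of a trailing draw. For every deterministic $\Gamma>0$,
\begin{equation}\label{eq:dev}
\begin{aligned}
\pr\big(\text{complete},\ \Gamma_S\le\Gamma,\ \sqrt S>\sqrt\Gamma+\sqrt\lambda\big)&\le e^{-\lambda}\;,\\
\pr\big(\text{complete},\ \Gamma_S\ge\Gamma,\ \sqrt S<\sqrt\Gamma-\sqrt\lambda\big)&\le e^{-\lambda}\;.
\end{aligned}
\end{equation}
Indeed, whether a draw is among the first $M$ from an anchor or a window is known before it is made.
So, for every real $\theta$, the running value of $\exp\{\theta S-(e^\theta-1)\Gamma_S\}$ is a
supermartingale. Take $\sqrt x=\sqrt\Gamma\pm\sqrt\lambda$, which we may assume positive, and
$e^\theta=\sqrt{x/\Gamma}$. Markov's inequality and $\theta\ge1-e^{-\theta}$ bound each probability by
\[
\exp\{-\theta x+(e^\theta-1)\Gamma\}\le\exp\{-(\sqrt x-\sqrt\Gamma)^2\}=e^{-\lambda}\;.
\]

\paragraph{Proof of (i)}
Put $\Gamma=M\sum_{\sigma\in\mca}G(y_\sigma)$. If the comparison is complete, then $\Gamma_V=\Gamma$.
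Moreover $\Gamma_U\le\Gamma$ if $c\ge v$, and $\Gamma_U\ge\Gamma$ if $c\le u$. By \eqref{eq:dev}, the
comparison excludes $c$ with probability at most $2e^{-\lambda}$. The union bound gives
$4N^5e^{-\lambda}=\gamma$.

\paragraph{A criterion for exclusion}
Let $h=1/L$ be small. Choose intervals $I^+\subset[c+h,c+3h]$ and $I^-\subset[c-3h,c-h]$ of the form
$[l/L,(l+1)/L]$. By \eqref{eq:cross}, a state $\tau\in W_\sigma(I^\pm)$ satisfies
$\pm(y_\tau-y_\sigma)\ge h/(2d_\sigma)$. Put
\[
\Gamma^\pm=M\sum_{\sigma\in\mca}G\Big(y_\sigma\pm\frac h{2d_\sigma}\Big)\;,\qquad
\Delta=\min_\pm\big(\sqrt{\Gamma^\pm}-\sqrt\Gamma\big)^2\;.
\]
Suppose that the triples $(\mca,I^\pm,M)$ are comparisons, that they are complete with probability
tending to one, and that $\Delta>16\lambda$. Then \eqref{eq:dev} shows that
$\hat I_N\subset[c-3h,c+3h]$ with probability tending to one.

For $G=G_\alpha$, formula \eqref{eq:deriv} gives $|\Gamma^\pm-\Gamma|\ge\kappa Mh/Y$ for a row, where
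$\Gamma,\Gamma^\pm\le MY$. For a column it gives $|\Gamma^\pm-\Gamma|\ge\kappa MhD^{1-\alpha}$, where
$\Gamma,\Gamma^\pm\le CMD^{1-\alpha}$. Hence
\begin{equation}\label{eq:signal}
\Delta\ge\kappa Mh^2Y^{-3}\ \text{ for a row},\qquad
\Delta\ge\kappa Mh^2D^{1-\alpha}\ \text{ for a column}.
\end{equation}

To prove (ii), we may assume that $\epsilon$ is small. Write $\nu=\nu(\alpha,t(c))$ and take
$L=\lceil N^{1/\nu-\epsilon/2}\rceil$. It suffices to verify the criterion for large $N$. Below,
$I=[u,v]$ denotes either $I^+$ or $I^-$.

\paragraph{Proof of (ii) for $\alpha\le1$ and $\alpha\ge2$}
Choose $s\in(t(c),3/2)$ with $\Psi(s)\le\nu+\epsilon$. Since $\nu\ge2$, we have
$Nh^{\Psi(s)}\ge\kappa N^{\epsilon/2}$. We use a row, with
\[
Q=h^{-s}\;,\qquad Y=\lceil C_0Q^b\rceil\;,\qquad
M=\Big\lfloor\frac{NY^{-a}\min(1,hQ^{2-a})}{\log N}\Big\rfloor\;,
\]
where $C_0$ is a large constant. By the definition of $\Psi$,
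\begin{equation}\label{eq:row}
Nh^2Y^{-3-a}\min(1,hQ^{2-a})\ge\kappa Nh^{\Psi(s)}\ge\kappa N^{\epsilon/2}\;.
\end{equation}
Thus $1\le M\le N$ and $Y\le N$, and $\Delta/\lambda\to\infty$ by \eqref{eq:signal}.

The windows are disjoint: for a given $\tau$, the values of $\chi(\sigma,\tau)$ at two different
anchors differ by at least $d_\tau/(d_\tau-1)>1$. They contain no anchor, since their states have
$d_\tau\ge2$. So $(\mca,I,M)$ is a comparison.

For every fraction $p/q\in I$, the window of $(j,1)$ contains the state
\begin{equation}\label{eq:state}
\tau=\big((q+1)j+p,\ q+1\big)\;.
\end{equation}
By Lemma~\ref{lem:fractions}(iii), at least $\kappa hQ^2$ of these states have $Q\le q\le2Q$. They
satisfy $YQ\le j_\tau\le CYQ$ and $d_\tau\le3Q$, while $(YQ)^a\ge C_0^aQ$. For $C_0$ large,
Lemma~\ref{lem:visits}(ii) therefore applies to them and to the anchors:
\[
\pi(\tau)\ge\frac{\kappa(YQ)^{-a}}{\sqrt{\log N}}\;,\qquad
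\pi(\sigma)\ge\frac{\kappa Y^{-a}}{\sqrt{\log N}}\;.
\]
Since $h^3Q^2\le1$, inequality \eqref{eq:row} implies $N(YQ)^{-a}\ge\kappa N^{\epsilon/2}$. In
particular $YQ\le CN^{2-\epsilon}$, so all these states occur before time $N^2$.

The number of paths that visit any one of these states is binomial, with mean at least
$N^{\epsilon/3}$. There are polynomially many states. By Chernoff's inequality, with probability
tending to one, every one of them is visited at least half as often as expected. Each anchor then
provides at least $\kappa NY^{-a}/\sqrt{\log N}$ draws, and each window at least
$\kappa NY^{-a}hQ^{2-a}/\sqrt{\log N}$. Both numbers exceed $M$, so the comparison is complete.

\paragraph{Proof of (ii) for $1<\alpha<2$}
We use a column, with
\[
m=\Big\lfloor\min\Big\{N^{3/2},\Big(\frac N{\log^2N}\Big)^{1/(\alpha-1)}\Big\}\Big\rfloor\;,\qquad
D=\Big\lceil\frac N{mh}\Big\rceil\;,\qquad M=\lfloor\kappa_1N\rfloor\;,
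\]
where $\kappa_1$ is a small constant. By \eqref{eq:signal},
\[
\Delta\ge\kappa\min\Big\{Nh^2,\ N^{(1+\alpha)/2}h^{1+\alpha},\
\frac{N^{3-\alpha}h^{1+\alpha}}{\log^2N}\Big\}\ge\frac{\kappa N^\epsilon}{\log^2N}\;,
\]
since $1/\nu=\min\{1/2,(3-\alpha)/(1+\alpha)\}$. So $\Delta/\lambda\to\infty$.

As $\alpha<2$, we have $hD\le h+N/m\to0$, and in particular $D\le N$. For an anchor $(0,d)$ and
$\tau=(j',d')$, we have $\chi=dj'/(d'-d)$. The values of $\chi$ at two different anchors have a ratio
at least $1+1/(2D)$, which exceeds $v/u$ for large $N$. Hence the windows are disjoint. Their states
have $j'\ge1$, so they contain no anchor, and $(\mca,I,M)$ is a comparison.

By Lemma~\ref{lem:visits}(iv), with probability tending to one, at least $\kappa N$ paths visit
$(0,2D)$, and hence all the anchors. We now show that one path fills all the windows.

Fix $\kappa_2<\min\{1,1/(4c)\}$. Call a path \emph{good} if its lead at time $2m$ lies in
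$[1,\kappa_2m]$ and if $j_\infty\le mN^{1/4}$. At time $2m$ there are at least $\kappa m$ states with
such a lead, and all of them have $m/2\le j\le m$. By Lemma~\ref{lem:visits}(ii) and (iv), a path is
good with probability at least
\[
\frac{\kappa m^{1-\alpha}}{\sqrt{\log N}}-C(mN^{1/4})^{1-\alpha}
\ge\frac{\kappa m^{1-\alpha}}{2\sqrt{\log N}}\;.
\]
Since $Nm^{1-\alpha}\ge\log^2N$, a good path exists with probability tending to one.

Fix an anchor $(0,d)$. Along a good path, from time $2m$ on, consider
\[
z=\frac{d'-d}{dj'}\;,
\]
where $(j',d')$ is the current state. If $1/v\le z\le1/u$, then $\chi=1/z\in I$ and
$d'-d\ge dj'/v\ge d$, so the current state is in the window. At time $2m$, we have
$z\le2\kappa_2<1/v$. At time $N^2-1$, we have
\[
z\ge\frac{\kappa N^2}{DmN^{1/4}}\ge\kappa N^{1/4}>\frac1u\;,
\]
because $Dm\le m+N/h\le CN^{3/2}$. A trailing draw cannot raise $z$ above $\max(z,0)$, and any other
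draw raises it by at most $2/(Dm)$. The path therefore makes at least
\[
\big\lfloor(1/u-1/v)Dm/2\big\rfloor\ge\kappa hDm\ge\kappa N
\]
draws from the window before time $N^2$. This holds for every anchor, so the comparison is complete
if $\kappa_1$ is small enough.

\paragraph{Proof of (iii)}
Fix $h=1/L$ with $3h<\min(c,\epsilon)$, and take $\mca=\{(1,1)\}$. Each of the windows of $I^+$ and
$I^-$ contains a fixed state of the form \eqref{eq:state}. Since $0<G\le1/2$, these two states and the
anchor are visited with positive probability, at times smaller than $n_N$ for large $N$. With
$M=\lfloor\kappa_1N\rfloor$ and $\kappa_1$ small, both comparisons are complete with probability
tending to one. Since $G$ is strictly increasing, $\Delta$ is a fixed positive multiple of $M$. The
criterion for exclusion applies. \qed

\end{document}
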